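# The optimal residual rate of inertial-relaxed projective splitting on convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how fast the inertial-relaxed projective splitting algorithm of Alves, Geremia and Marcavillaca can be made on convex programs by choosing its parameters. We assume exact resolvents, a coupling operator of norm at most one, unit primal-dual scaling, and stepsizes in $[1/\kappa,\kappa]$. The best worst-case bound on the smallest Kuhn–Tucker residual in $N$ iterations is then of order $d_0/\sqrt{N\min\{\kappa,N\}}$, where $d_0$ is the initial distance to the extended solution set. The lower bound holds on one linear problem, depending on $N$ and $\kappa$, for all nonnegative inertial and relaxation parameters. The upper bound is attained by an explicit schedule that retains weak convergence. In particular, for a prescribed horizon $N$ and stepsizes of order $1/N$, the unmodified iteration reaches a residual of order $d_0/N$ without anchoring, correction terms or averaging.

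## 1 Introduction

Throughout, $\mathcal H_0,\dots,\mathcal H_n$ ($n\ge2$) are real Hilbert spaces with $\mathcal H_n=\mathcal H_0$, and products carry the usual inner product. Points of $\mathcal H_0\times\dots\times\mathcal H_{n-1}$ are written $p=(z,w)$ with $w=(w_1,\dots,w_{n-1})$, and we put $w_n:=-\sum_{i<n}G_i^*w_i$. We study the convex program
$$
\min_{z\in\mathcal H_0}\ \sum_{i=1}^nf_i(G_iz)\tag{1}
$$
under the following assumptions:

- (A1) Each $f_i:\mathcal H_i\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, and each $G_i:\mathcal H_0\to\mathcal H_i$ is bounded and linear.
- (A2) $G_n=I$, and $G:=(G_1,\dots,G_{n-1})$ satisfies $\|G\|\le1$.
- (A3) The extended solution set $\mathcal S:=\{(z,w)\mid w_i\in\partial f_i(G_iz),\ i=1,\dots,n\}$ is nonempty.

Projective splitting [7, 3] approaches the closed convex set $\mathcal S$ by projecting onto half-spaces built from one resolvent of each $\partial f_i$. Alves, Geremia and Marcavillaca [1] added inertia to this scheme. With exact resolvents, their method reads as follows.

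> **Algorithm 1. Inertial-relaxed projective splitting** [1, Algorithm 2]
>
> **(0)** Take $p^{-1}=p^0$. For $k=0,1,\dots$, perform steps 1–4.
>
> **(1)** Choose $\alpha_k\ge0$ and set $\widehat p^{\,k}=(\widehat z^k,\widehat w^k)=p^k+\alpha_k(p^k-p^{k-1})$.
>
> **(2)** For $i=1,\dots,n$, choose $\rho_i^k>0$ and solve $y_i^k\in\partial f_i(x_i^k)$, $\ x_i^k+\rho_i^ky_i^k=G_i\widehat z^k+\rho_i^k\widehat w_i^k$.
>
> **(3)** Set $v^k=\big(\sum_{i=1}^nG_i^*y_i^k,\ (x_i^k-G_ix_n^k)_{i<n}\big)$. Stop if $v^k=0$. Otherwise set
> $$\theta_k=\|v^k\|^{-2}\sum_{i=1}^n\langle G_i\widehat z^k-x_i^k,\ y_i^k-\widehat w_i^k\rangle\ \ge 0.$$
>
> **(4)** Choose $\beta_k\ge0$ and set $p^{k+1}=\widehat p^{\,k}-\beta_k\theta_kv^k$.

The *residual* $v^k$ is the gradient of the separator and measures the violation of the Kuhn–Tucker conditions. We write $d_0:=\operatorname{dist}(p^0,\mathcal S)$.

The scaling parameter $\gamma$ of [1] has been set to one. The general case reduces to this one on replacing $f_i,w_i,\rho_i^k$ by $f_i/\sqrt\gamma,\ w_i/\sqrt\gamma,\ \sqrt\gamma\rho_i^k$. The norm condition in (A2) can be met by rescaling once a bound on $\|G\|$ is known.

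It is shown in [1, Theorem 3.5] that an infinite run converges weakly to a point of $\mathcal S$ provided that $\sup_k\alpha_k<1$, the $\beta_k$ stay in a compact subset of $(0,2)$, the stepsizes stay in a compact subset of $(0,\infty)$, and
$$
\sum_k\alpha_k\|p^k-p^{k-1}\|^2<\infty.\tag{2}
$$
No rate is given there, and the evidence for the benefit of inertia is numerical. Without inertia, Machado [15] proved pointwise $O(N^{-1/2})$ and ergodic $O(N^{-1})$ bounds for two operators. Johnstone and Eckstein [10] proved an ergodic $O(N^{-1})$ bound on function values. The complexity estimates for the strongly convergent inertial variant in [2] also hold without inertia.

Residuals of order $1/N$ are available from Halpern's anchoring [14] or from momentum with a correction term [11], and this order is optimal for nonexpansive maps [20]. Algorithm 1 has neither device, and several results suggest that plain momentum cannot replace them. Stationary linear multistep methods cannot beat $N^{-1/2}$ on smooth monotone problems [9]. On bilinear games, simultaneous gradient descent-ascent is rescued neither by constant positive momentum [8] nor by nonnegative stepsize schedules [21]. These results do not cover Algorithm 1, whose steps are adaptive and whose resolvent stepsizes are free.

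Our goal is to find the best rate that any choice of parameters in Algorithm 1 can guarantee. The answer is governed by the stepsize range
$$
1/\kappa\le\rho_i^k\le\kappa\qquad(\kappa\ge1).\tag{3}
$$
Theorems 3.1 and 4.5 show that, under (A1)–(A3) and (3), the optimal worst-case bound on $\min_{k<N}\|v^k\|$ is of order
$$
\frac{d_0}{\sqrt{N\min\{\kappa,N\}}}.
$$
Thus no inertial rule improves the exponent $1/2$ within a fixed stepsize range. On the other hand, an exponent $a\in(1/2,1]$ is attainable exactly when $\kappa$ is at least of order $N^{2a-1}$. We know of no earlier nonergodic $O(1/N)$ bound for this iteration on general convex programs, and of no lower bound that quantifies the role of the stepsizes.

Section 2 studies an abstract polynomial recursion, which Section 3 applies to Algorithm 1. Section 4 constructs the matching schedule. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

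## 2 Polynomial recursions with nonnegative coefficients

Reducing an iterative method on a linear problem to polynomials is classical [17]. Here we use the signs of the coefficients as well as the degree. Let $\mathbf 1=(1,1)^T$ and $E=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Given numbers $\lambda_{kj}\ge0$ and diagonal matrices $D_j$ with entries in $[0,\kappa]$, define
$$
P_0(s)=\mathbf 1,\qquad P_{k+1}(s)=P_k(s)+\sum_{j=0}^k\lambda_{kj}(sE+s^2D_j)P_j(s).\tag{4}
$$
Fix an index $l\ge0$ and put
$$
X(s):=\tfrac12\mathbf 1^T(E+sD_l)P_l(s).\tag{5}
$$
This polynomial has nonnegative coefficients and $X(0)=1$. Hence $X(x)\ge1$ for $x\ge0$, and $|X(s)|\le X(|s|)$ for $s\in\mathbb C$.

For any real polynomial $Y$ that is positive on $[0,\infty)$, set
$$
\Delta_Y(x):=2\log Y(x)-\log Y(2x),
$$
and let $n_Y(x)$ count its zeros, with multiplicity, in the disc $|s-2x|\le3x/4$. The first lemma shows that zeros of $X$ near the positive axis force $\Delta_X$ to be large.

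**Lemma 2.1.** *Let $X$ be as in (5), let $\Lambda>0$ and $x\ge1/\Lambda$, and assume that $X(x')\le e^{\Lambda x'}$ for all $x'\ge x$. Then*
$$
\Delta_X(x)\ge\frac{n_X(x)}{124}-26\kappa\Lambda x^2.
$$

*Proof.* Since $\log(4/3)>1/4$, Jensen's formula gives
$$
\tfrac14n_X(x)\le\frac1{2\pi}\int_0^{2\pi}\log\big|X\big((2+e^{i\phi})x\big)\big|\,d\phi-\log X(2x).\tag{6}
$$
Put $\varepsilon=\kappa x$. Suppose first that $\varepsilon>1/12$. By (6), $n_X(x)\le12\Lambda x$, while $\Delta_X(x)\ge-2\Lambda x$. Therefore $n_X(x)/124-\Delta_X(x)\le2.1\Lambda x\le26\kappa\Lambda x^2$. From now on assume that $\varepsilon\le1/12$.

*Step 1: a change of time.* Let $Q_k=\frac12\mathbf 1^TP_k$, $Q=Q_l$, $u_k=\log Q_k(x)$ and $T=u_l$. Then $0=u_0\le u_1\le\cdots$, and $u_k=u_{k+1}$ only if $P_{k+1}=P_k$. For $\zeta\in\mathbb C$ with $|\zeta|\le3$, define $Z:[0,T]\to\mathbb C^2$ by $Z(0)=\mathbf 1$ and, on each nontrivial interval $[u_k,u_{k+1}]$,
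$$
Z(u)=e^{-u}\Big[P_k(\zeta x)+\frac{e^u-e^{u_k}}{e^{u_{k+1}}-e^{u_k}}\big(P_{k+1}(\zeta x)-P_k(\zeta x)\big)\Big].
$$
By (4), $e^{u_{k+1}}-e^{u_k}=c_kx\sum_j\lambda_{kj}e^{u_j}$ for some $c_k\in[1,1+\varepsilon]$. Hence, on $(u_k,u_{k+1})$,
$$
Z'(u)=-Z(u)+\sum_{j\le k}\pi_{kj}M_{kj}Z(u_j),\tag{7}
$$
where
$$
\pi_{kj}=\frac{\lambda_{kj}e^{u_j}}{\sum_i\lambda_{ki}e^{u_i}},\qquad M_{kj}=\frac{\zeta E+\zeta^2xD_j}{c_k},\qquad\|M_{kj}-\zeta E\|\le12\varepsilon\le1.
$$
We measure the delay in (7) by
$$
\ell(u)=\sum_j\pi_{kj}\min\{u-u_j,1\},\qquad\Gamma=\int_0^T\ell(u)\,du.
$$

*Step 2: $\Delta_Q(x)$ controls the delay.* Take $\zeta=2$, so that $Z$ has positive entries. Put $y=\frac12\mathbf 1^TZ$ and
$$
\mu(u)=\log\max_{[0,u]}y,\qquad\tilde\ell(u)=\sum_j\pi_{kj}\min\{\mu(u)-\mu(u_j),1\}\in[0,1].
$$
The function $\mu$ is Lipschitz and $\mu(0)=0$. At almost every $u$, either $\mu'=0$, or $y=e^\mu$ and $\mu'=y'/y$. In the second case, (7) and the inequality $e^{-t}\le1-\frac12\min\{t,1\}$ for $t\ge0$ give
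$$
\mu'(u)\le-1+(2+4\varepsilon)\sum_j\pi_{kj}e^{\mu(u_j)-\mu(u)}\le1+4\varepsilon-\tilde\ell(u).
$$
In both cases, $\chi(u):=(1+4\varepsilon)u-\mu(u)$ satisfies $\chi'\ge\tilde\ell\ge0$. Extend $\chi$ by zero to $u<0$. With $u'=\max\{u_j,u-1\}$ we have
$$
\min\{u-u_j,1\}=u-u'\le\mu(u)-\mu(u')+\chi(u)-\chi(u')\le\mu(u)-\mu(u_j)+\chi(u)-\chi(u-1).
$$
The left side is at most one, so $\ell(u)\le\tilde\ell(u)+\chi(u)-\chi(u-1)$. Integration gives $\Gamma\le2\chi(T)$. Since $\mu(T)\ge\log y(T)=\log Q(2x)-T$, we obtain
$$
\Gamma\le2\Delta_Q(x)+8\varepsilon T.\tag{8}
$$

*Step 3: the delay controls complex growth.* Let $|\zeta-2|=1$ and $r=\operatorname{Re}\zeta-1\ge0$. Put
$$
W(u)=\max_{t\le u}e^{-rt}\|Z(t)\|,\qquad K(u)=e^{ru}W(u).
$$
On $[0,u]$ we have $\|Z\|\le K(u)$ and, by (7), $\|Z'\|\le5K(u)$. Thus $\|Z(u_j)-Z(u)\|\le5K(u)\min\{u-u_j,1\}$, and (7) yields
$$
\|Z'-(\zeta E-I)Z\|\le(15\ell+12\varepsilon)K.
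$$
Because $\|e^{t(\zeta E-I)}\|=e^{rt}$ for $t\ge0$, variation of constants gives $W(u)\le\sqrt2+\int_0^u(15\ell+12\varepsilon)W$. By Gronwall's inequality and (5),
$$
\log|X(\zeta x)|\le T\operatorname{Re}\zeta+15\Gamma+12\varepsilon T+3\varepsilon.\tag{9}
$$

*Step 4: conclusion.* For $t\ge0$ we have $Q(t)\le X(t)\le(1+\kappa t)Q(t)$. Consequently $\Delta_Q(x)\le\Delta_X(x)+2\varepsilon$ and $T\le\Lambda x$. Inserting (9) and (8) in (6), and using $\Lambda x\ge1$, we find
$$
\tfrac14n_X(x)\le31\Delta_Q(x)+132\varepsilon T+3\varepsilon\le31\Delta_X(x)+197\kappa\Lambda x^2.
$$
Division by $31$ finishes the proof. ∎

We now pass from the positive axis to the imaginary axis, in the spirit of Carleman's formula [6]. Fix $q=2+10^{-4}$ and define the probability densities
$$
\nu_x(\omega)=\frac{6x^3}{\pi(x^2+\omega^2)(4x^2+\omega^2)},\qquad\nu(\omega)=q\int_1^\infty\nu_x(\omega)\,x^{-1-q}\,dx.
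$$
The density $\nu_x$ is twice the Poisson kernel of the right half-plane at $x$, minus the kernel at $2x$. For $x\ge1$ it is at most $x/(2(1+\omega^2))$. It gives $[-1,1]$ a mass of at least $\frac2\pi\arctan\frac1x\ge\frac1{2x}$, and its second moment is $2x^2$. Hence
$$
\nu(\omega)\le\frac1{1+\omega^2},\qquad\int_{-1}^1\nu\,d\omega\ge\frac13,\qquad\int_{\mathbb R}\omega^2\nu\,d\omega\le5\cdot10^4.\tag{10}
$$

**Lemma 2.2.** *Let $Y$ be a real polynomial that is positive on $[0,\infty)$. Assume that, for some $\eta\ge0$, we have $\Delta_Y(x)\ge n_Y(x)/124-\eta x^2$ for all $x\ge1$. Then*
$$
\int_{\mathbb R}\log|Y(i\omega)|\,\nu(\omega)\,d\omega\ge-3\cdot10^4\,\eta.
$$

*Proof.* The Poisson integral of $\log|i\omega-a|$ at $x>0$ equals $\log|x-a|$ if $\operatorname{Re}a\le0$, and $\log|x+\bar a|$ otherwise. Factoring $Y$ therefore gives
$$
\int_{\mathbb R}\log|Y(i\omega)|\,\nu(\omega)\,d\omega=q\int_1^\infty\Delta_Y(x)x^{-1-q}dx+q\sum_aJ(a).\tag{11}
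$$
Here $a$ runs over the zeros with positive real part, all of which are nonreal, and $J$ is defined in Lemma A.1.

Call a zero *exceptional* if $|a|>\sqrt3$ and $|\arg a|<1/8$. For such a zero, every $x\in[0.6|a|,0.7|a|]$ satisfies $x\ge1$ and $|a-2x|\le2x-\frac78|a|\le\frac34x$. The integral of $x^{-1-q}$ over this interval is at least $|a|^{-q}/4$. By Lemma A.1,
$$
\sum_aJ(a)\ge-7\cdot10^{-4}\sum_{a\text{ exceptional}}|a|^{-q}\ge-28\cdot10^{-4}\int_1^\infty n_Y(x)x^{-1-q}dx.
$$
Since $28\cdot10^{-4}<1/124$, the right side of (11) is at least $-q\eta/(q-2)$. ∎

**Remark.** The exponent $q$ must exceed $2$ to make the error $\eta x^2$ integrable. Zeros near the positive axis can then contribute with the wrong sign, and the zero count in Lemma 2.1 compensates for them.

## 3 A lower bound for inertial-relaxed projective splitting

By induction, $p^{k+1}-p^k$ in Algorithm 1 is a nonnegative combination of $-v^0,\dots,-v^k$. Since $\widehat p^{\,k+1}-\widehat p^{\,k}=-\beta_k\theta_kv^k+\alpha_{k+1}(p^{k+1}-p^k)$, every run satisfies
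$$
\widehat p^{\,0}=p^0,\qquad\widehat p^{\,k+1}=\widehat p^{\,k}-\sum_{j=0}^k\lambda_{kj}v^j,\qquad\lambda_{kj}\ge0.\tag{12}
$$
The next theorem uses no other property of steps 1 and 4.

**Theorem 3.1 (Lower bound for Algorithm 1).** *For every $N\ge1$ and $\kappa\ge1$, there are a problem satisfying (A1)–(A3) with $n=2$ and a point $p^0\notin\mathcal S$ such that every run of Algorithm 1 from $p^0$ obeying (3) has*
$$
\|v^k\|\ge\frac{c\,d_0}{\sqrt{N\min\{\kappa,N\}}}\qquad(0\le k<N).
$$
*The same holds if steps 1 and 4 are replaced by any update of the form (12).*

*Proof.* Let $\mathcal H_0=\mathcal H_1=\ell^2(\mathbb Z)$ and $(Gz)_j=(z_{j+1}-z_{j-1})/2$. Let $f_1$ be the indicator function of $\{0\}$ and let $f_2=0$. Then $G^*=-G$, $\|G\|=1$ and $\mathcal S=\{0\}$. Define $\delta$ and $\tau_0$ by
$$
\delta=\frac{10^{-3}}{\sqrt{2N\min\{\kappa,N\}}}=\sinh\tau_0.
$$
Let $\xi$ be the unit vector with $\xi_j=\sqrt{1-e^{-2\tau_0}}\,e^{-j\tau_0}$ for $j\ge0$ and $\xi_j=0$ for $j<0$. Take $p^0=(\xi,\xi)$, so that $d_0=\sqrt2$.

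Step 2 of the algorithm gives $x_1^k=y_2^k=0$, $y_1^k=\widehat w^k+G\widehat z^k/\rho_1^k$ and $x_2^k=\widehat z^k+\rho_2^kG\widehat w^k$. Thus
$$
-v^k=\big(G\widehat w^k+G^2\widehat z^k/\rho_1^k,\ \ G\widehat z^k+\rho_2^kG^2\widehat w^k\big).
$$
Fix a run. By (12), $\widehat p^{\,k}=P_k(G)\xi$, where $P_k$ is given by (4) with $D_k=\operatorname{diag}(1/\rho_1^k,\rho_2^k)$. Fix $l<N$, let $X$ be as in (5), and put $R=\|GX(G)\xi\|$. The two components of $v^l$ sum to $-2GX(G)\xi$, so $\|v^l\|\ge d_0R$. It suffices to prove that $R\ge e^{-19}\delta$.

Identify $z\in\ell^2(\mathbb Z)$ with $\sum_jz_j\zeta^j$. Then $G$ is multiplication by $s(\zeta)=(\zeta^{-1}-\zeta)/2$. Since $sX(s)$ has degree at most $2N$, the function
$$
\Phi(\zeta)=\zeta^{2N}s(\zeta)X(s(\zeta))\,\frac{\sqrt{1-e^{-2\tau_0}}}{1-e^{-\tau_0}\zeta}
$$
is a power series whose coefficients have $\ell^2$ norm $R$. By Cauchy–Schwarz, $|\Phi(e^{-\tau})|\le R/\sqrt{1-e^{-2\tau}}$. For $x=\sinh\tau\ge\delta$, this reads
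$$
xX(x)\le Re^{2N\tau}\,\frac{\sinh((\tau+\tau_0)/2)}{\sqrt{x\delta}}.
$$
Since $\tau_0\le\tau\le x$, it follows that
$$
1\le X(x)\le(R/\delta)\,e^{2Nx}\qquad(x\ge\delta).\tag{13}
$$
If $2N\delta<1$, then (13) at $x=\delta$ gives $R\ge\delta/e$. We may therefore assume that $2N\delta\ge1$, which forces $\kappa<N$. We may also assume that $r:=R/\delta\in(0,1]$.

By (13), Lemma 2.1 applies with $\Lambda=2N$ at every $x\ge\delta$. Hence $Y(s):=X(\delta s)$ satisfies the assumption of Lemma 2.2 with $\eta=52\kappa N\delta^2=26\cdot10^{-6}$, and
$$
\int_{\mathbb R}\log|Y(i\omega)|\,\nu(\omega)\,d\omega\ge-1.\tag{14}
$$

We now bound the same integral from above. Parseval's identity gives
$$
R^2=\frac1{2\pi}\int_{-\pi}^{\pi}\sin^2\phi\,|X(i\sin\phi)|^2\,\frac{\delta(\cosh\tau_0+\cos\phi)}{\delta^2+\sin^2\phi}\,d\phi.
$$
Restrict to $|\phi|\le\pi/2$, substitute $\sin\phi=\delta\omega$, and use (10). This yields
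$$
\int_{|\omega|\le1/\delta}\omega^2|Y(i\omega)|^2\,\nu(\omega)\,d\omega\le2\pi r^2.
$$
The inequality $\log t\le t$ implies $2\log|Y|\le2\log r-\log\omega^2+\omega^2|Y|^2/r^2$. Using (10) again,
$$
2\int_{|\omega|\le1/\delta}\log|Y(i\omega)|\,\nu(\omega)\,d\omega\le\tfrac23\log r+4+2\pi.
$$
For $|\omega|>1/\delta$, (13) gives
$$
\log|Y(i\omega)|\le\log X(\delta|\omega|)\le2N\delta^2\omega^2\le10^{-6}\omega^2.
$$
This region contributes at most $0.05$ to the integral in (14). Altogether $-2\le\frac23\log r+4.1+2\pi$, so $r\ge e^{-19}$. ∎

**Remarks.**

(i) The problem is fixed before the parameters are chosen. The theorem therefore covers adaptive and randomized rules, and even rules with complete knowledge of the problem. It assumes no bound on $\alpha_k$, $\beta_k$ or the iterates.

(ii) Compressing $G$ to the span of $\xi,G\xi,\dots,G^{2N}\xi$ leaves the first $N$ residuals unchanged and does not increase $d_0$. So $\mathcal H_0$ can be taken of dimension $2N+1$.

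(iii) Exact resolvents satisfy the relative-error criterion of [1] for every tolerance. The bound thus limits every guarantee for the inexact method that holds for all admissible errors. It concerns computed residuals and does not restrict ergodic averages.

## 4 An accelerated inertial-relaxed projective splitting algorithm

We attain the lower bound by choosing the parameters of Algorithm 1 as follows.

> **Algorithm 2. A parameter schedule for Algorithm 1**
>
> **(0)** Choose an integer $m\ge2$ and put $\rho=1/(24m)$. Define
> $$t_{m-1}=3,\qquad t_{k-1}=t_k+\frac12+\frac1{t_k}\quad(k=m-1,\dots,1).$$
>
> **(1)** In every iteration, use $\rho_i^k=\rho$ and $\beta_k=\rho/(2\theta_k)$.
>
> **(2)** In the initial phase $0\le k<m$, use $\alpha_k=\max\{0,(k-1)/(k+2)\}$.
>
> **(3)** In cycle $j=1,2,\dots$, use $\alpha_{jm}=0$ and $\alpha_{jm+k}=(t_k-1)/t_{k-1}$ for $1\le k<m$.

**Remarks.**

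(i) The update becomes $p^{k+1}=\widehat p^{\,k}-\frac\rho2v^k$. Constant effective steps for noninertial projective splitting appear in [16].

(ii) The initial phase uses Nesterov's momentum, and the small stepsize acts as a smoothing parameter, as in [18, 22]. Decreasing momentum and comparison with the final iterate come from the gradient-norm methods of [12, 13]. Concatenating the two kinds of phases was suggested in [19]. The difficulty here is that Algorithm 1 forces the dual variable to move with the same momentum and step as the primal one, so the iteration is not a gradient method for a fixed objective.

(iii) If $v^k=0$, then $x_n^k$ solves (1). We assume below that this never happens.

Let $f(x)=\sum_{i=1}^nf_i(x_i)$, $Az=(Gz,z)$ and $Bw=(w,-G^*w)$. Then $A^*B=0$ and $\|A\|^2,\|B\|^2\le2$. Moreover, $p\in\mathcal S$ if and only if $Bw\in\partial f(Az)$. For $0<\rho\le1$ and $p=(z,w)$, define
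$$
u=Az+\rho Bw,\qquad x=\operatorname{prox}_{\rho f}(u),\qquad y=\frac{u-x}\rho,\qquad b=y-Bw,\qquad v=(A^*y,B^*x).
$$
At $p=\widehat p^{\,k}$, the vectors $x,y,v$ are those computed by Algorithm 1. We write $y^k,b^k$ for the values of $y,b$ there.

Let $p^*=(z^*,w^*)$ be the projection of $p^0$ onto $\mathcal S$. Replacing $p$ by $p-p^*$, and $f$ by $f(\cdot+Az^*)-f(Az^*)-\langle Bw^*,\cdot\rangle$, leaves $b$ and $v$ unchanged. We may thus assume that
$$
p^*=0,\qquad f\ge f(0)=0,\qquad\|p^0\|=d_0.
$$
Let $h(p)=f(x)+\frac\rho2\|y\|^2\ge0$ be the value at $u$ of the Moreau envelope of $f$ with parameter $\rho$. The corresponding augmented Lagrangian is
$$
L(p)=h(p)-\tfrac\rho2\|Bw\|^2.
$$

**Lemma 4.1.** *Let $x,y,b,v$ correspond to a point $\widehat p=(\widehat z,\widehat w)$, and put $p^+=\widehat p-\frac\rho2v$. Then:*

(a) *$v=(A^*b,-\rho B^*b)$ and $\rho^2\|b\|^2\le\|v\|^2\le2\|b\|^2$. Consequently $\rho^2/2\le\beta_k\le1$ in Algorithm 2.*

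(b) *$\|p^+\|^2\le\|\widehat p\|^2-\frac{\rho^2}2\|b\|^2$.*

(c) *For every $p'=(z',w')$, with associated vector $y'$,*
$$
\rho h(p^+)-\rho h(p')\le\|\widehat p-p'\|^2-\|p^+-p'\|^2+\rho^2\langle2y-B\widehat w,\,B(w^+-w')\rangle-\tfrac{\rho^2}2\|y-y'\|^2.\tag{15}
$$

*Proof.* (a) The formula for $v$ follows from $A\widehat z-x=\rho b$ and $A^*B=0$. Writing $b=(b',b_n)$, we have
$$
\|A^*b\|^2+\|B^*b\|^2=\|b\|^2+\|G^*b'\|^2+\|Gb_n\|^2,
$$
which gives the norm bounds. Hence $\theta_k=\rho\|b^k\|^2/\|v^k\|^2\in[\rho/2,1/\rho]$.

(b) Monotonicity and $0\in\partial f(0)$ give
$$
\langle v,\widehat p\rangle=\langle A\widehat z-x,\,y-B\widehat w\rangle+\langle x,y\rangle\ge\rho\|b\|^2.
$$
Expand $\|p^+\|^2$ and use (a).

(c) Apply Lemma A.2 to the points $u$ associated with $\widehat p$, $p^+$ and $p'$. Since $\|u^+-\widehat u\|^2\le2\|p^+-\widehat p\|^2$, we get
$$
\rho h(p^+)-\rho h(p')\le\rho\langle y,u^+-u'\rangle+\|p^+-\widehat p\|^2-\tfrac{\rho^2}2\|y-y'\|^2.
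$$
By (a), $\langle y,u^+-u'\rangle=\langle v,p^+-p'\rangle+\rho\langle y+b,B(w^+-w')\rangle$. It remains to use $y+b=2y-B\widehat w$ and
$$
\rho\langle v,p^+-p'\rangle=\|\widehat p-p'\|^2-\|p^+-p'\|^2-\|p^+-\widehat p\|^2.\qquad∎
$$

For $\rho=1/(24m)$, our Lyapunov function is
$$
V(p):=\|p\|^2+19m^2\rho L(p).
$$
It is nonnegative because $L(p)\ge-\rho\|w\|^2$. The purpose of the initial phase is to make it of order $d_0^2$.

**Lemma 4.2.** *Algorithm 2 satisfies $V(p^m)\le154\,d_0^2$.*

*Proof.* Put $\vartheta_k=2/(k+2)$ and $q^0=p^0$. For $k<m$, define $q^{k+1}$ by $p^{k+1}=(1-\vartheta_k)p^k+\vartheta_kq^{k+1}$. Then $\widehat p^{\,k}=(1-\vartheta_k)p^k+\vartheta_kq^k$. All these points have norm at most $R:=\max_{k\le m}\|q^k\|$.

Combine (15) at $p'=p^k$ and at $p'=0$, with weights $1-\vartheta_k$ and $\vartheta_k$. Writing $q_w$ for the dual component of $q$, we obtain
$$
\begin{aligned}
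\rho h(p^{k+1})\le{}&(1-\vartheta_k)\rho h(p^k)+\vartheta_k^2\big(\|q^k\|^2-\|q^{k+1}\|^2\big)\\
&+\rho^2\vartheta_k\Big[\langle2y^k-B\widehat w^k,Bq_w^{k+1}\rangle-\tfrac12\|y^k\|^2\Big].
\end{aligned}
$$
The bracket is at most $2\|Bq_w^{k+1}\|^2+\|B\widehat w^k\|\,\|Bq_w^{k+1}\|\le6R^2$. Divide by $\vartheta_k^2$ and sum. Since $\vartheta_0=1$, $(1-\vartheta_k)/\vartheta_k^2\le1/\vartheta_{k-1}^2$ and $h\ge0$,
$$
\rho h(p^{k+1})/\vartheta_k^2+\|q^{k+1}\|^2\le d_0^2+6m^2\rho^2R^2\le d_0^2+R^2/2\qquad(k<m).
$$
Hence $R^2\le2d_0^2$ and $m^2\rho h(p^m)\le8d_0^2$. The claim follows from $L\le h$. ∎

The next lemma is the main estimate of this section. It shows that one cycle decreases $V$ by a multiple of $m^2$ times the square of its last residual.

**Lemma 4.3.** *Relabel the iterates of one cycle as $p^0,\dots,p^m$. There is a number $D\ge0$ such that*
$$
V(p^m)+m^2D\le V(p^0),\qquad\sum_{k<m}\frac{\|p^{k+1}-p^k\|^2}{t_k}\le D,\qquad\|v^{m-1}\|^2\le CD.
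$$

*Proof.* We have $\alpha_0=\alpha_m=0$. Sums run over $0\le k<m$, and terms multiplied by $\alpha_0$ are omitted. From $t_k\ge3$ and $\frac12\le t_{k-1}-t_k\le1$ we get
$$
\frac{m-k}2\le t_k\le3(m-k),\qquad\min\{1-\alpha_k,\,1-\alpha_{k+1}\}\ge\frac1{t_k}.\tag{16}
$$
Write
$$
s_k=p^{k+1}-p^k,\qquad W_k=Bw^k,\qquad\widehat W_k=B\widehat w^k,\qquad\omega_k=\|W_{k+1}-W_k\|,
$$
and define
$$
U=\rho^4\sum_kt_k\|b^k\|^2,\qquad D=\rho L(p^0)-\rho L(p^m)+4U.
$$

*Step 1: dual displacement.* Lemma 4.1(a) gives $\omega_k\le\alpha_k\omega_{k-1}+\rho^2\|b^k\|$. By convexity of the square and (16), $\omega_k^2\le\alpha_k\omega_{k-1}^2+t_k\rho^4\|b^k\|^2$. Summation yields
$$
\sum_k\omega_k^2/t_k\le U.\tag{17}
$$
Let $\Omega_k=\sum_{j=\max\{k-1,0\}}^{m-1}\omega_j$. This number bounds both $\|W_k-W_m\|$ and $\|\widehat W_k-W_m\|$, and its defining sum has at most $4t_k$ terms. Cauchy–Schwarz, (16) and (17) give
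$$
\Omega_0^2\le3m^2U,\qquad\sum_k\frac{\Omega_k^2}{t_k^3}\le4\sum_j\omega_j^2\sum_{k\le j+1}\frac1{t_k^2}\le CU.\tag{18}
$$

*Step 2: total displacement.* Apply (15) with $p'=p^k$. We have $2y^k-\widehat W_k=2b^k+\widehat W_k$ and
$$
\langle\widehat W_k,W_{k+1}-W_k\rangle-\tfrac12\|W_{k+1}\|^2+\tfrac12\|W_k\|^2\le\tfrac12\|\widehat W_k-W_k\|^2.
$$
Therefore
$$
\rho L(p^{k+1})-\rho L(p^k)\le\alpha_k^2\|s_{k-1}\|^2-\|s_k\|^2+2\rho^2\|b^k\|\omega_k+\tfrac{\rho^2}2\alpha_k^2\omega_{k-1}^2.
$$
By (17), the last two terms sum to at most $2U$ and $\frac32m\rho^2U\le U$, respectively. With (16), this proves
$$
U+\sum_k\|s_k\|^2/t_k\le D.\tag{19}
$$
In particular, $D\ge0$ and the second assertion holds.

*Step 3: decrease of $V$.* Put $H_k=\|p^k\|^2$. As in [4], expanding $\|\widehat p^{\,k}\|^2$ in Lemma 4.1(b) gives
$$
H_{k+1}-H_k-\alpha_k(H_k-H_{k-1})\le2\alpha_k\|s_{k-1}\|^2-\tfrac{\rho^2}2\|b^k\|^2.\tag{20}
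$$
Define $\tau_{m-1}=1$ and $\tau_{k-1}=1+\alpha_k\tau_k$. Backward induction shows that $t_k/3\le\tau_k\le t_k$; the lower bound uses $t_k(t_k-1)\ge t_{k-1}(t_{k-1}-3)$. Multiply (20) by $\tau_k$ and sum. The left side becomes $H_m-H_0$, so (16) and (19) give
$$
H_m-H_0\le18m^2D-\frac U{6\rho^2}=18m^2D-96m^2U.
$$
By the definition of $D$,
$$
V(p^m)-V(p^0)=H_m-H_0-19m^2(D-4U)\le-m^2D.
$$

*Step 4: the last residual.* Define $a_m=1$, $a_k=(1-1/t_k)a_{k+1}$ and $c_k=a_{k+1}-a_k=a_{k+1}/t_k$. The recursion for $t_k$ gives $a_kt_{k-1}^2\le a_{k+1}t_k^2\,e^{2/t_k^2}$. Since $\sum_kt_k^{-2}\le C$,
$$
a_{k+1}\le C/t_k^2,\qquad a_0\le C/m^2.\tag{21}
$$
Let $\bar y$ be the vector $y$ associated with $p^m$, and put
$$
\Psi_k=\rho h(p^k)-\rho h(p^m)-\rho^2\langle2\bar y-W_m,\,W_k-W_m\rangle.
$$
Combine (15) at $p'=p^k$ and at $p'=p^m$, with weights $a_k$ and $c_k$. The result is
$$
a_{k+1}\Psi_{k+1}-a_k\Psi_k\le Q_k+\rho^2a_{k+1}\Big[\big\langle2(y^k-\bar y)-(\widehat W_k-W_m),\,\xi_k\big\rangle-\frac{\|y^k-\bar y\|^2}{2t_k}\Big],\tag{22}
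$$
where $\xi_k=W_{k+1}-W_k+(W_k-W_m)/t_k$ and
$$
\begin{aligned}
Q_k={}&a_{k+1}\alpha_k^2\|s_{k-1}\|^2-a_{k+1}(1-2/t_k)\|s_k\|^2\\
&+2c_k\alpha_k\langle p^k-p^m,s_{k-1}\rangle-2c_k\langle p^{k+1}-p^m,s_k\rangle.
\end{aligned}
$$

Since $c_k\alpha_k=c_{k-1}$ for $1\le k<m$, the inner products cancel in $\sum_kQ_k$. In this sum, the coefficient of $\|s_{m-1}\|^2$ is $-1/3$. For $k\le m-2$, the coefficient of $\|s_k\|^2$ is
$$
\frac{a_{k+1}}{t_k^2}\big[t_{k+1}(t_{k+1}-1)-t_k(t_k-2)\big]=-\frac{a_{k+1}}{t_k^2}\Big[1+\Big(\frac12-\frac1{t_{k+1}}\Big)^2\Big].
$$
This is negative, and at most $-1/24$ for $k=m-2$. As $\frac\rho2v^{m-1}=\alpha_{m-1}s_{m-2}-s_{m-1}$, we obtain
$$
\sum_kQ_k\le-\frac{\rho^2}{192}\|v^{m-1}\|^2.
$$

Next, $\|\xi_k\|\le\omega_k+\Omega_k/t_k$. By Young's inequality, the bracket in (22) is at most
$$
-\frac{\|y^k-\bar y\|^2}{4t_k}+C\Big(t_k\omega_k^2+\frac{\Omega_k^2}{t_k}\Big).
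$$
Sum (22), using (17), (18), (21), $\Psi_m=0$ and $a_{k+1}/t_k\ge a_0/(3m)$. This gives
$$
\frac{\rho^2}{192}\|v^{m-1}\|^2\le a_0\Big[\Psi_0-\frac{\rho^2}{12m}\sum_k\|y^k-\bar y\|^2\Big]+C\rho^2U.\tag{23}
$$

It remains to bound the bracket in (23). By the definition of $L$,
$$
\Psi_0=\rho L(p^0)-\rho L(p^m)+\tfrac{\rho^2}2\|W_0-W_m\|^2-2\rho^2\langle\bar y-W_m,\,W_0-W_m\rangle.
$$
For every $k$ we have $\|\bar y-W_m\|\le\|y^k-\bar y\|+\|b^k\|+\Omega_0$. Hence
$$
\Psi_0\le D+27\rho^2\Omega_0^2+2\rho^2\Omega_0\|b^k\|+\tfrac{\rho^2}{24}\|y^k-\bar y\|^2.
$$
Average this inequality over $0\le k<m/2$. There are at least $m/2$ such indices and each has $t_k\ge m/4$, so the average of $\rho^4\|b^k\|^2$ is at most $8U/m^2$. By (18) and (19), the bracket in (23) is at most $D+CU\le CD$. Finally, (21) and $\rho=1/(24m)$ turn (23) into $\|v^{m-1}\|^2\le CD$. ∎

**Theorem 4.4 (Convergence of Algorithm 2).** *Under (A1)–(A3), the iterates of Algorithm 2 converge weakly to a point of $\mathcal S$, and*
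$$
\sum_{j=2}^\infty\|v^{jm-1}\|^2\le\frac{Cd_0^2}{m^2}.\tag{24}
$$
*In particular, for even $N\ge4$, the choice $m=N/2$ gives $\|v^{N-1}\|\le Cd_0/N$.*

*Proof.* Let $D_j$ be the number that Lemma 4.3 assigns to cycle $j$. Since $V\ge0$, Lemmas 4.2 and 4.3 give $m^2\sum_jD_j\le154\,d_0^2$. This proves (24). It also proves (2), because $t_k\le3m$. The stepsizes are constant, $\sup_k\alpha_k<1$, and $\beta_k\in[\rho^2/2,1]$ by Lemma 4.1(a). Weak convergence therefore follows from [1, Theorem 3.5], as recalled in Section 1. ∎

**Theorem 4.5 (Attainment of the lower bound).** *For every $N\ge1$ and $\kappa\ge1$, there is a parameter rule for Algorithm 1, with $\alpha_k\in[0,1)$, $\beta_k\in(0,1]$ and stepsizes obeying (3), such that*
$$
\min_{0\le k<N}\|v^k\|\le\frac{C\,d_0}{\sqrt{N\min\{\kappa,N\}}}
$$
*for every problem satisfying (A1)–(A3) and every starting point. By Theorem 3.1, this is optimal up to an absolute constant.*

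*Proof.* Let $m=\lfloor\min\{\kappa,N\}/24\rfloor$. If $m\ge2$, use Algorithm 2. Its stepsize lies in $[1/\kappa,1]$, and it completes $\lfloor N/m\rfloor-1\ge N/(2m)$ cycles within $N$ iterations. By (24), $\min_{k<N}\|v^k\|^2\le Cd_0^2/(mN)$. Since $m\ge\min\{\kappa,N\}/48$, the bound follows.

If $m<2$, then $\min\{\kappa,N\}<48$. Use $\rho_i^k=1$, $\alpha_k=0$ and $\beta_k=1/(2\theta_k)$. Lemma 4.1(a) and (b) give $\sum_k\|v^k\|^2\le4d_0^2$, which suffices. ∎

**Remarks.**

(i) The explicit parameter conditions of [1, Theorem 3.6] require nondecreasing $\alpha_k$ below some $\overline\alpha<1$, together with a relaxation bound of order $(1-\overline\alpha)^2$. Algorithm 2 lies outside that range, since its inertia decreases within each cycle. Convexity provides (2) instead.

(ii) The upper bounds use exact resolvents and the fact that the operators are subdifferentials. We do not claim them for general maximal monotone operators or for a fixed positive error tolerance. The constants have not been optimized.

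## A Auxiliary results

**Lemma A.1.** *Let $q=2+10^{-4}$, and let $a\in\mathbb C\setminus\mathbb R$ have positive real part. Define*
$$
g_a(x)=\log\Big|\frac{x+\bar a}{x-a}\Big|,\qquad J(a)=\int_1^\infty\big(2g_a(x)-g_a(2x)\big)x^{-1-q}\,dx.
$$
*Then $J(a)\ge-7\cdot10^{-4}|a|^{-q}$. Moreover, $J(a)\ge0$ unless $|a|>\sqrt3$ and $|\arg a|<1/8$.*

*Proof.* Put $\phi=|\arg a|$, $g=g_{a/|a|}$ and $\psi(x)=2g(x)-g(2x)$, so that
$$
J(a)=|a|^{-q}\int_{1/|a|}^\infty\psi(x)x^{-1-q}dx.
$$
We have $\tanh g(x)=2x\cos\phi/(1+x^2)$. By the duplication formula for $\tanh$, $\psi(x)$ has the sign of $3(1+x^2)-4\cos^2\phi$. Thus $\psi\ge0$ on $[1/\sqrt3,\infty)$, which settles the case $|a|\le\sqrt3$. Also, $\psi$ can change sign only from negative to positive. Hence
$$
J(a)\ge|a|^{-q}\min\{0,I(q)\},\qquad I(t):=\int_0^\infty\psi(x)x^{-1-t}dx.
$$
For $0<t<1$ and $|\vartheta|<\pi$, we have the classical Mellin integral
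$$
\int_0^\infty\log|1+xe^{i\vartheta}|\,x^{-1-t}dx=\frac{\pi\cos t\vartheta}{t\sin\pi t}.
$$
Using it with $\vartheta=\phi$ and $\vartheta=\pi-\phi$ gives
$$
I(t)=\frac{\pi(2-2^t)}{t\cos(\pi t/2)}\,\sin\big(t(\pi/2-\phi)\big).
$$
Since $\psi(x)=O(x^3)$ at zero and $\psi(x)=O(1/x)$ at infinity, this identity extends analytically to $0<\operatorname{Re}t<3$. At $t=q$, the fraction lies in $(0,4]$. The sine is at least $-10^{-4}\pi/2$, and it is negative only if $\phi<\pi/2-\pi/q<1/8$. ∎

The last lemma is the sum of the two standard inequalities for a convex function with $1/\rho$-Lipschitz gradient; see [5, Proposition 12.30 and Theorem 18.15].

**Lemma A.2.** *Let $e$ be the Moreau envelope, with parameter $\rho>0$, of a proper lower semicontinuous convex function $f$ on a Hilbert space. Then $\nabla e(u)=(u-\operatorname{prox}_{\rho f}u)/\rho$ and, for all $\widehat u,u^+,u'$,*
$$
e(u^+)-e(u')\le\langle\nabla e(\widehat u),u^+-u'\rangle+\frac1{2\rho}\|u^+-\widehat u\|^2-\frac\rho2\|\nabla e(\widehat u)-\nabla e(u')\|^2.
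$$
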